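# The Worst Perturbation of a Monotone Gibbs Sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** If every update of a Gibbs sampler is slightly wrong, how wrong can its stationary distribution be? Recent work shows that errors up to roughly the inverse *square root* of the convergence time can be tolerated. We find the worst case for monotone binary targets, such as ferromagnetic Ising models on any graph and at any temperature. Among all perturbations that change each conditional log-odds by at most $\epsilon$, including nonlocal and nonreversible ones, a *uniform external field* is the worst to first order. The largest Hellinger error is $\epsilon/2$ times the standard deviation of the number of ones, up to a remainder that depends on the mixing time only through its logarithm. The tolerable error can therefore be polynomially larger than the square-root rule allows. For the critical planar Ising model on $n$ sites it is $n^{-15/16}$, up to logarithmic factors.

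## 1 Introduction

Lin, Liu and Smith [13] observed that a Gibbs sampler with convergence time $\tau$ can often tolerate errors of size $\tau^{-1/2}$, where generic bounds allow only $\tau^{-1}$. Their guiding example consists of independent spins whose success probabilities are all shifted by the same amount. In that example three quantities agree up to logarithms: the square root of the mixing time, the square root of the number of spins, and the standard deviation of the sum of the spins. For dependent spins these can be very different. Which of them determines the tolerable error? And can a cleverly chosen perturbation do more harm than a uniform shift?

We answer both questions for monotone targets $\mu$ on $\{0,1\}^V$. Let $\sigma$ be the standard deviation of $\sum_v x_v$ under $\mu$. Let $\mathrm{Err}(\epsilon)$ be the largest Hellinger error in the stationary measure that log-odds errors of size $\epsilon$ can cause. Our main result, Theorem 4.1, is

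$$
\mathrm{Err}(\epsilon)=\frac{\epsilon\sigma}{2}+O\Big(\big(\epsilon s\log^2(4\tau/\epsilon)\big)^2\Big).\tag{1.1}
$$

Here $\tau$ is the mixing time of the exact sampler, the implied constant is universal, and $s$ is an exponential-moment version of $\sigma$. For zero-field ferromagnetic Ising models, $s\le2\sigma$. The leading term is attained by a uniform shift.

The question matters in approximate Markov chain Monte Carlo (MCMC), where more accurate updates cost more. A user can often control the size of the errors, but rarely their signs or their dependence on the current state. Equation (1.1) says that the required accuracy can be read off from the fluctuations of a single statistic under the target.

### 1.1 Relationship to Previous Work

Generic perturbation bounds, such as those of [17, 20], multiply the one-step error by a convergence time. The square-root rule of [13] assumes decay of correlations and a factorization of the perturbed stationary measure. The closest result we know of is Theorem 3.2 of Lin, Smith and Zhao [14], which needs no assumption on the perturbed measure. It bounds the squared Hellinger error by the average relative entropy error of an update, multiplied by an entropy factorization constant. That constant is at least the relaxation time $\tau_{rel}$. For errors of order $\epsilon$ in every update, the bound is therefore informative only when

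$$
\epsilon\ll\tau_{rel}^{-1/2}.\tag{1.2}
$$

We always have $2\sigma\le\tau_{rel}^{1/2}$, and the gap is polynomial in the examples of Section 5. In exchange, we need monotone binary targets and uniformly small errors, which [14] does not. The authors of [14] are guided by the heuristic that random vectors can be told apart essentially when their sums can. Equation (1.1) is a precise form of that heuristic.

Monotonicity is traditionally used through couplings, following Holley [10]. This gives errors of order $\epsilon\sigma^2$, as we recall in Section 3. Crawford and De Roeck [4] show that uniqueness for ferromagnetic dynamics survives small nonreversible perturbations. Stein's method has been used to compare expectations of Lipschitz functions under fast-mixing Gibbs samplers [3, 19]. O'Cinneide's entrywise bound [18] involves no mixing time, but it is proportional to the number of states. Theorem 4.2 replaces that factor by a polynomial in $|V|$ for ferromagnets with bounded parameters.

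Our proofs borrow several ideas. Lemma 4.1 is an analogue, for binary spins, of the Helffer–Sjöstrand representation [9]. It is obtained by tuning the weights of the two-dimensional cells in a discrete Hodge Laplacian, a device that Jost and Münch [11] use to compare notions of curvature. Lemma 4.3 is a Carleson measure argument in the style of [8], and the last step of the main proof is a Donsker–Varadhan argument [6]. The observation that connects them is that monotonicity is exactly what is needed to choose cell weights that make the Hodge semigroup preserve positivity.

**The main lesson** is that the sensitivity of a monotone Gibbs sampler is, up to logarithms, a static property of its target. **The main question left open** is whether the logarithms can be removed from (1.1). They are mild when the sampler mixes in polynomial time, but not when it mixes exponentially slowly.

### 1.2 Paper Guide

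Section 2 sets notation. Section 3 gives the extremal perturbation, a simple target for which (1.2) is far from necessary, and an example showing that monotonicity cannot be dropped. Section 4 states and proves the main results. Section 5 applies them to Ising models on trees and in the plane. Two short calculations are deferred to the appendix.

## 2 Notation

### 2.1 Generic Probability Notation

Let $V$ be a set of size $n\ge1$. Give $\Omega=\{0,1\}^V$ the coordinatewise order, and let $\mu$ be a strictly positive probability measure on $\Omega$. We write $\|\cdot\|_r$ for the norm of $L^r(\mu)$. As in [13], the Hellinger distance is $d_H(\mu,\nu)=\|\sqrt{\nu/\mu}-1\|_2$, so that

$$
\tfrac12d_H^2\le d_{TV}\le d_H.\tag{2.1}
$$

We write $a\lesssim b$ if $a\le Cb$ for a constant $C$, and $a\approx b$ if $a\lesssim b\lesssim a$. Constants are universal, except that in examples they may depend on the fixed parameters.

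Define

$$
M(x)=\sum_{v\in V}x_v,\qquad Y=M-\mu(M),\qquad\sigma^2=\mu(Y^2),
$$

and let $s$ be the smallest number in $[1,\infty)$ with $\mu(e^{|Y|/s})\le2$. Then $\sigma^2\le2s^2$ and $s\le2n$. For $\theta\in\mathbb R$, let $\mu_\theta$ be the probability measure proportional to $e^{\theta M}\mu$.

### 2.2 Notation for Gibbs Samplers

Let $p_v(x)$ be the conditional probability under $\mu$ that coordinate $v$ equals $1$, given that the other coordinates agree with $x$. The Gibbs sampler $Q$ chooses $v$ uniformly, sets $x_v=1$ with probability $p_v(x)$, and otherwise sets $x_v=0$. We call $\mu$ *monotone* if every $p_v$ is nondecreasing.

Let $\tau\ge1$ be the total variation mixing time of $Q$ with threshold $1/4$, and let $\tau_{rel}$ be its inverse spectral gap. Set

$$
\Delta=I-Q,\qquad P_t=e^{-t\Delta},\qquad\Delta^{-1}f=\sum_{k\ge0}\big(Q^kf-\mu(f)\big)=\int_0^\infty\big(P_tf-\mu(f)\big)\,dt.
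$$

We will use the bound

$$
\|\Delta^{-1}f\|_r\le4\tau\|f\|_r,\qquad1\le r\le\infty.\tag{2.2}
$$

For $r=\infty$ this follows from $d_{TV}(Q^k(x,\cdot),\mu)\le2^{-\lfloor k/\tau\rfloor}$ (see [12, Chapter 4]). Self-adjointness gives the case $r=1$, and Riesz–Thorin interpolation gives the rest.

**Definition 2.1.** An *$\epsilon$-perturbed Gibbs sampler* is a kernel $K$ defined in the same way as $Q$, using functions $\tilde p_v:\Omega\to(0,1)$ that satisfy

$$
\left|\log\frac{\tilde p_v(x)}{1-\tilde p_v(x)}-\log\frac{p_v(x)}{1-p_v(x)}\right|\le\epsilon\qquad\text{for all }v,x.\tag{2.3}
$$

Such a kernel is irreducible and aperiodic. We denote its stationary measure by $\nu$, and let $\mathrm{Err}(\epsilon)$ be the supremum of $d_H(\mu,\nu)$ over all such $K$.

The function $\tilde p_v$ may depend on every coordinate, including $x_v$. Thus $K$ need not be reversible or monotone, and $\nu$ need not have any conditional independence properties.

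**Remark 2.1 (Auxiliary Variables).** Suppose that a chain on $\Omega\times\mathbb A$, of the kind considered in [13], updates its first coordinate using probabilities $\tilde p_v(x,a)$ that satisfy (2.3). If $\hat\nu$ is stationary for this chain, then its marginal on $\Omega$ is stationary for the sampler with probabilities $\mathbb E_{\hat\nu}[\tilde p_v(x,a)\mid x]$. These also satisfy (2.3), so our results apply to the marginal.

### 2.3 Notation for Functions on Edges

An *edge* $e=(e^-,e^+)$ is a pair of configurations that differ at a single site $v$, with $e^-\le e^+$. Write $p(e)=p_v(e^-)=p_v(e^+)$ and

$$
c(e)=\frac{\mu(e^-)\,p(e)}n=\frac{\mu(e^+)\,(1-p(e))}n.
$$

For functions $f$ on $\Omega$ and $\omega,\omega'$ on edges, define

$$
\nabla f(e)=f(e^+)-f(e^-),\qquad\langle\omega,\omega'\rangle=\sum_ec(e)\,\omega(e)\,\omega'(e).
$$

Define $\nabla^*$ by $\mu(f\,\nabla^*\omega)=\langle\nabla f,\omega\rangle$. Reversibility gives $\nabla^*\nabla=\Delta$.

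To a perturbed sampler $K$ we associate

$$
b_v=\frac{\tilde p_v-p_v}{p_v(1-p_v)},\qquad Bh(e)=(1-p(e))\,b_v(e^-)h(e^-)+p(e)\,b_v(e^+)h(e^+),
$$

and the operator $T=\Delta^{-1}\nabla^*B$. Condition (2.3) implies (see Appendix A.1)

$$
|b_v|\le\epsilon':=e^\epsilon-1,\qquad K(x,y)\le e^\epsilon Q(x,y).\tag{2.4}
$$

Grouping terms by edges gives $\mu(h\,(K-Q)f)=\langle Bh,\nabla f\rangle$ for all $f,h$. Hence

$$
(h\mu)(I-K)=(\Delta h-\nabla^*Bh)\,\mu.\tag{2.5}
$$

In particular, the stationary density $h=\nu/\mu$ solves

$$
h=1+Th.\tag{2.6}
$$

## 3 Intuition and Simple Examples

We start with the perturbation that turns out to be extremal.

**Example 3.1 (Uniform Field).** The Gibbs sampler for $\mu_\epsilon$ adds $\epsilon$ to every log-odds, so $\mathrm{Err}(\epsilon)\ge d_H(\mu,\mu_\epsilon)$. A Taylor expansion (see Appendix A.2) gives

$$
\big|d_H(\mu,\mu_\epsilon)-\tfrac12\epsilon\sigma\big|\lesssim(\epsilon s)^2\qquad\text{when }\epsilon s\le\tfrac12.\tag{3.1}
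$$

Since $\langle\nabla M,\nabla M\rangle\le1/4$, the variational formula for the spectral gap gives $4\sigma^2\le\tau_{rel}$. The two sides can be far apart.

**Example 3.2.** Fix $a>0$ and let $\mu(x)\propto n^{a\mathbf 1\{x_1=x_2\}}$. This monotone target has one tightly coupled pair and $n-2$ fair spins. The pair takes about $n^{1+a}$ steps to flip, so $\tau\approx\tau_{rel}\approx n^{1+a}$, while $\sigma\approx s\approx\sqrt n$. Condition (1.2) asks for $\epsilon\ll n^{-(1+a)/2}$. By (1.1), it is enough that $\epsilon\ll n^{-1/2}\log^{-2}n$.

For monotone $\mu$, there is a classical reason to suspect that uniform fields are extremal. Run $K$ and the Gibbs samplers for $\mu_{-\epsilon}$ and $\mu_\epsilon$ from a common state, using the same sites and the same uniform random variables. By (2.3) and monotonicity, the first chain stays between the other two. Letting time tend to infinity gives the stochastic ordering

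$$
\mu_{-\epsilon}\preceq\nu\preceq\mu_\epsilon.\tag{3.2}
$$

This controls increasing events. For general events, the same coupling gives only $d_{TV}(\mu,\nu)\le\mu_\epsilon(M)-\mu_{-\epsilon}(M)$, which is $2\epsilon\sigma^2$ to first order. Even for independent spins, this misses the square root. The work in Section 4 consists of replacing $\sigma^2$ by $\sigma$.

Without monotonicity, (1.1) can fail by an exponential factor.

**Example 3.3.** The cube contains an induced path $x^{(0)},\dots,x^{(N)}$ with $N\approx2^n$ [1]. Let $\mu$ give weight $1$ to the points of the path and weight $\eta$ to all other points, before normalization. Define $K$ by tilting the update along each edge of the path by $\epsilon=1/N$ in favour of the larger index.

As $\eta\to0$, the kernels $Q$ and $K$ converge to kernels whose only closed class is the path. There they are birth-and-death chains, with stationary weights proportional to $1$ and $e^{k/N}$ respectively. The limit of $Q$ reaches the path at least as quickly as lazy random walk does, so in expected time $O(2^n)$, and it then mixes in time $O(nN^2)$. By continuity, for small enough $\eta$ we have $\mathrm{Err}(\epsilon)\gtrsim1$ and $\log(4\tau/\epsilon)\lesssim n$. The right-hand side of (1.1), however, is $O(n2^{-n})$.

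## 4 General Results

Throughout this section we make one assumption.

**Assumption 4.1 (Monotonicity).** The measure $\mu$ is strictly positive and monotone.

This is equivalent to the FKG lattice condition. It holds for ferromagnetic Ising models with arbitrary external fields, and for random-cluster models with cluster weight at least $1$. It places no restriction on degrees, interaction strengths or decay of correlations.

Our main result is the following.

**Theorem 4.1.** *There is a universal constant $C$ such that, under Assumption 4.1, for all $0<\epsilon\le1$,*

$$
\Big|\mathrm{Err}(\epsilon)-\frac{\epsilon\sigma}2\Big|\le C\big(\epsilon s\log^2(4\tau/\epsilon)\big)^2.
$$

*In particular, $\lim_{\epsilon\to0}\mathrm{Err}(\epsilon)/\epsilon=\sigma/2$.*

The same method gives an entrywise bound in which the mixing time does not appear. Write $\mu_{\min}=\min_x\mu(x)$.

**Theorem 4.2.** *There is a universal constant $C$ such that, under Assumption 4.1, every $\epsilon$-perturbed Gibbs sampler satisfies*

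$$
\max_{x\in\Omega}\Big|\frac{\nu(x)}{\mu(x)}-1\Big|\le C\epsilon n\log(1/\mu_{\min})
$$

*whenever the right-hand side is at most $1$.*

Both proofs rest on estimates for $T$. If $K$ is not reversible, the edge function $B1$ has no reason to be close to a gradient. We therefore first extend $P_t$ from gradients to all functions on edges.

**Lemma 4.1.** *There are matrices $(S_t)_{t\ge0}$, acting on functions on edges, that have nonnegative entries, are self-adjoint for $\langle\cdot,\cdot\rangle$, and satisfy $S_t\nabla=\nabla P_t$.*

*Proof.* A *square* $\square$ has corners $x,x^u,x^v,x^{uv}$, where $u\ne v$, $x_u=x_v=0$, and a superscript means that those coordinates are changed to $1$. Fix an order of $u,v$ for each square, and label its edges

$$
e_1=(x,x^u),\quad e_2=(x^u,x^{uv}),\quad e_3=(x,x^v),\quad e_4=(x^v,x^{uv}).
$$

Put $d\omega(\square)=\omega(e_1)+\omega(e_2)-\omega(e_3)-\omega(e_4)$, so that $d\nabla f=0$. For a corner $y$ of the square, put $k(y)=c(e)c(e')/\mu(y)$, where $e,e'$ are the two edges of the square that meet at $y$.

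Monotonicity gives

$$
k(x)=\frac{c(e_1)\,p_v(x)}n\le\frac{c(e_1)\,p_v(x^u)}n=k(x^u),
$$

$$
k(x^{uv})=\frac{c(e_2)\,(1-p_u(x^v))}n\le\frac{c(e_2)\,(1-p_u(x))}n=k(x^u).
$$

The same inequalities hold with $u$ and $v$ exchanged. Therefore

$$
w(\square):=\max\{k(x),k(x^{uv})\}\le\min\{k(x^u),k(x^v)\}.\tag{4.1}
$$

Define a self-adjoint operator $A$ by

$$
\langle A\omega,\omega'\rangle=\mu\big(\nabla^*\omega\,\nabla^*\omega'\big)+\sum_\square w(\square)\,d\omega(\square)\,d\omega'(\square).
$$

Since $d\nabla=0$, we have $A\nabla=\nabla\nabla^*\nabla=\nabla\Delta$.

We claim that $\langle A\mathbf 1_e,\mathbf 1_{e'}\rangle\le0$ for $e\ne e'$. Distinct edges lie in at most one common square. If they lie in none, then they share no endpoint and the entry is zero. Otherwise, using $\nabla^*\mathbf 1_e=c(e)(\mathbf 1_{e^+}-\mathbf 1_{e^-})/\mu$, the entry is:

| Pair of edges | $\langle A\mathbf 1_e,\mathbf 1_{e'}\rangle$ |
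|---|---|
| $e_1,e_3$ | $k(x)-w(\square)$ |
| $e_2,e_4$ | $k(x^{uv})-w(\square)$ |
| $e_1,e_2$ | $w(\square)-k(x^u)$ |
| $e_3,e_4$ | $w(\square)-k(x^v)$ |
| $e_1,e_4$ or $e_2,e_3$ | $-w(\square)$ |

All of these are nonpositive by (4.1). Thus $aI-A$ has nonnegative entries for large $a$, and $S_t=e^{-tA}=e^{-ta}e^{t(aI-A)}$ has the required properties. ∎

By Lemma 4.1, for any $f$ and $\omega$,

$$
\mu\big(f\,\Delta^{-1}\nabla^*\omega\big)=2\int_0^\infty\langle\omega,\nabla P_{2t}f\rangle\,dt=2\int_0^\infty\langle S_t\omega,\nabla P_tf\rangle\,dt.\tag{4.2}
$$

This identity settles the first-order problem.

**Lemma 4.2.** *If $|\omega|\le\nabla g$ on every edge, then $\|\Delta^{-1}\nabla^*\omega\|_2^2\le\mathrm{Var}_\mu(g)$.*

*Proof.* Positivity gives $|S_t\omega|\le S_t\nabla g=\nabla P_tg$. Differentiating $\mathrm{Var}_\mu(P_tf)$ shows that

$$
2\int_0^\infty\langle\nabla P_tf,\nabla P_tf\rangle\,dt=\mathrm{Var}_\mu(f),
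$$

and likewise for $g$. By Cauchy–Schwarz, (4.2) is at most $(\mathrm{Var}_\mu(g)\,\mathrm{Var}_\mu(f))^{1/2}$. Take the supremum over $\|f\|_2\le1$. ∎

To pass from first order to a fixed $\epsilon$, we need $T$ to be a contraction in some norm. In $L^r$ for large $r$, this costs only a small power of the mixing time.

**Lemma 4.3.** *Let $g$ satisfy $\|g\|_\infty\le\delta$, and suppose that $|b_v(e^-)|,|b_v(e^+)|\le\nabla g(e)$ for every edge $e$, where $v$ is the site of $e$. Then for all $2<r<\infty$ and all $h$,*

$$
\|Th\|_r\le9r\delta\,(4\tau)^{1/r}\,\|h\|_r.
$$

*Proof.* Let $q=r/(r-1)\in(1,2)$, and fix $f>0$ with $\|f\|_q=1$. Write $f_t=P_tf$ and $g_t=P_tg$. Define the following nonnegative functions on edges:

$$
H(e)=(1-p(e))\,|h(e^-)|^r+p(e)\,|h(e^+)|^r,\qquad m_t(e)=\max\{f_t(e^-),f_t(e^+)\},
$$

$$
y_t=S_t(H\nabla g),\qquad z_t=S_t\nabla g=\nabla g_t.
$$

Jensen's inequality gives $|Bh|\le H^{1/r}\nabla g$. Hölder's inequality, applied to each row of $S_t$, then gives $|S_tBh|\le y_t^{1/r}z_t^{1-1/r}$. Since $q(1-1/r)=1$, it follows that

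$$
|S_tBh|\,|\nabla f_t|\le(y_tz_t)^{1/r}\,\big(z_t^2m_t^q\big)^{1/2-1/r}\,\big(|\nabla f_t|^2m_t^{q-2}\big)^{1/2}.
$$

Substituting into (4.2) and applying Hölder's inequality again,

$$
|\mu(f\,Th)|\le2\,I_1^{1/r}\,I_2^{1/2-1/r}\,I_3^{1/2},\tag{4.3}
$$

where

$$
I_1=\int_0^\infty\langle y_t,z_t\rangle\,dt,\qquad I_2=\int_0^\infty\langle z_t^2,m_t^q\rangle\,dt,\qquad I_3=\int_0^\infty\langle|\nabla f_t|^2,m_t^{q-2}\rangle\,dt.
$$

These integrals are finite, because $z_t$ and $\nabla f_t$ decay exponentially and the other factors are bounded. We estimate them in turn.

*The integral $I_1$.* We have $0\le\nabla g\le2\delta$, and $|\nabla\Delta^{-1}g|\le8\tau\delta$ by (2.2). Since $p(e)(1-p(e))\le1/4$, we also have $\langle H,1\rangle\le\|h\|_r^r/4$. By Lemma 4.1,

$$
I_1=\int_0^\infty\langle H\nabla g,\nabla g_{2t}\rangle\,dt=\tfrac12\langle H\nabla g,\nabla\Delta^{-1}g\rangle\le2\tau\delta^2\|h\|_r^r.
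$$

*The integral $I_3$.* By the mean value theorem and the fact that $q<2$,

$$
-\frac d{dt}\mu(f_t^q)=q\,\langle\nabla(f_t^{q-1}),\nabla f_t\rangle\ge q(q-1)\,\langle|\nabla f_t|^2,m_t^{q-2}\rangle.
$$

Integrating gives $I_3\le1/(q(q-1))=r/q^2$.

*The integral $I_2$.* Put $u_t=f_t^q$ and $\gamma_t(x)=\sum_yQ(x,y)(g_t(y)-g_t(x))^2$. Convexity gives $\partial_tu_t\le-\Delta u_t$, and expanding the square gives $\partial_t(g_t^2)=-\Delta(g_t^2)-\gamma_t$. Hence

$$
\frac d{dt}\mu(g_t^2u_t)\le-\mu(\gamma_tu_t)-2\langle\nabla(g_t^2),\nabla u_t\rangle.
$$

The terms on the right satisfy

$$
\mu(\gamma_tu_t)\ge\langle z_t^2,m_t^q\rangle,\qquad|\nabla(g_t^2)|\le2\delta z_t,\qquad|\nabla u_t|\le q\,m_t^{q-1}|\nabla f_t|.
$$

Integrating in $t$, and using $\mu(g^2f^q)\le\delta^2$ and Cauchy–Schwarz,

$$
I_2\le\delta^2+4q\delta\sqrt{I_2I_3}\le\delta^2+4\delta\sqrt{rI_2}\le\delta^2+\tfrac12I_2+8r\delta^2.
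$$

Thus $I_2\le17r\delta^2$.

Inserting the three bounds into (4.3) gives

$$
|\mu(f\,Th)|\le9r\delta\,(2\tau)^{1/r}\,\|h\|_r\|f\|_q
$$

for $f>0$, and by continuity for $f\ge0$. For general $f$, apply this to the positive and negative parts and use $\|f_+\|_q+\|f_-\|_q\le2^{1/r}\|f\|_q$. The lemma follows by duality. ∎

*Proof of Theorem 4.1.* Set

$$
\ell=\log(4\tau/\epsilon)>1,\qquad r=4\ell,\qquad R=16s\ell,\qquad\kappa=2000\,\epsilon s\ell^2.
$$

We must show that $|\mathrm{Err}(\epsilon)-\epsilon\sigma/2|\lesssim\kappa^2$. If $\kappa>1/2$ this is immediate, since $\mathrm{Err}(\epsilon)\le\sqrt2$ and $\epsilon\sigma\le\kappa$. Assume that $\kappa\le1/2$, so that in particular $\epsilon s\le1/2$. The lower bound then follows from (3.1). For the upper bound, fix an $\epsilon$-perturbed sampler $K$ with stationary measure $\nu$.

*Step 1: a rare set.* Let $F=\{x:|Y(x)|\ge R\}$. By (3.2) and the inequality $\mu(e^{\epsilon Y})\ge1$,

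$$
\nu(Y\ge R)\le\mu_\epsilon(Y\ge R)\le\mu\big(e^{\epsilon Y}\mathbf 1\{Y\ge R\}\big)\le e^{-R/(2s)}\mu(e^{|Y|/s})\le2e^{-8\ell}.
$$

The lower tail is bounded in the same way using $\mu_{-\epsilon}$. Hence

$$
\nu(F)\le4\Big(\frac\epsilon{4\tau}\Big)^8\le\frac{\epsilon^8}{16\tau}.\tag{4.4}
$$

*Step 2: switching off the errors on the rare set.* Let $K'(x,\cdot)$ equal $K(x,\cdot)$ for $x\notin F$ and $Q(x,\cdot)$ for $x\in F$. This is an $\epsilon$-perturbed sampler. Write $\nu'=h\mu$ for its stationary measure. For the rest of the proof, $b$, $B$ and $T$ refer to $K'$.

Recall that $\epsilon'\le\epsilon+\epsilon^2\le2\epsilon$, and let

$$
g=\epsilon'\max\{-R-1,\min\{Y,R+1\}\}.
$$

If an edge has an endpoint outside $F$, then $\nabla g=\epsilon'$ on that edge. On any other edge, $b_v$ vanishes at both endpoints and $\nabla g\ge0$. So Lemma 4.3 applies with $\delta=34\epsilon s\ell$. Since $(4\tau)^{1/r}\le e^{1/4}$, it shows that $T$ has norm at most $\kappa$ on $L^r(\mu)$.

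By (2.6), $\|h\|_r\le2$ and $\|h-1\|_r\le2\kappa$. Since $|B1|\le\epsilon'=\nabla(\epsilon'M)$, Lemma 4.2 gives $\|T1\|_2\le\epsilon'\sigma$. Therefore

$$
\|h-1\|_2\le\|T1\|_2+\|T(h-1)\|_r\le\epsilon'\sigma+2\kappa^2.
$$

Now $2(\sqrt h-1)=(h-1)-(\sqrt h-1)^2$ and $|\sqrt h-1|\le|h-1|$. As $r\ge4$, we obtain

$$
d_H(\mu,\nu')\le\tfrac12\|h-1\|_2+\tfrac12\|h-1\|_4^2\le\tfrac12\epsilon'\sigma+3\kappa^2.\tag{4.5}
$$

*Step 3: comparing $\nu$ with $\nu'$.* Fix $D\subset\Omega$ and let $\eta=\epsilon^4/(16\tau)$. The matrix $K'+\eta\,\mathrm{diag}(\mathbf 1_D)$ is nonnegative and irreducible. Write its Perron eigenvalue as $1+\eta\lambda$. Let $\psi>0$ be a right eigenvector, and let $\phi\mu$ be the left eigenvector that is a probability measure.

Summing the left eigenvector equation gives $\lambda=\mu(\phi\mathbf 1_D)\in[0,1]$. By (2.5), the same equation gives

$$
\phi=1+T\phi+\eta\,\Delta^{-1}\big((\mathbf 1_D-\lambda)\phi\big).
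$$

Subtracting $h=1+Th$ and using (2.2) and $\kappa\le1/2$, we find

$$
\|\phi-h\|_r\le8\eta\tau\|\phi\|_r=\tfrac12\epsilon^4\|\phi\|_r.
$$

It follows that $\|\phi\|_r\le2\|h\|_r\le4$, and so $\lambda\le\nu'(D)+2\epsilon^4$.

The right eigenvector equation reads $K'\psi=(1+\eta\lambda-\eta\mathbf 1_D)\psi$. We have $K\psi=K'\psi$ outside $F$, and $K\psi\le e^\epsilon K'\psi$ on $F$ by (2.4). By stationarity and Jensen's inequality,

$$
\begin{aligned}
\nu(\log\psi)=\nu(K\log\psi)&\le\nu(\log K'\psi)+\epsilon\,\nu(F)\\
&\le\nu(\log\psi)+\eta\big(\lambda-\nu(D)\big)+\nu(F).
\end{aligned}
$$

With (4.4), this gives $\nu(D)\le\lambda+\epsilon^4\le\nu'(D)+3\epsilon^4$. Since $D$ was arbitrary, (2.1) gives $d_H(\nu,\nu')\le\sqrt6\,\epsilon^2$.

Combining this with (4.5),

$$
d_H(\mu,\nu)\le\tfrac12\epsilon\sigma+\tfrac12\epsilon^2\sigma+3\kappa^2+\sqrt6\,\epsilon^2=\tfrac12\epsilon\sigma+O(\kappa^2).\qquad∎
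$$

*Proof of Theorem 4.2.* Let $r=4\log(1/\mu_{\min})$, so that $r\ge4n\log2>2$. Any two configurations are joined by a path of at most $n$ edges, and $c(e)\ge\mu_{\min}/(2n)$. Hence, for every $f$,

$$
\mathrm{Var}_\mu(f)\le n\sum_e|\nabla f(e)|^2\le\frac{2n^2}{\mu_{\min}}\langle\nabla f,\nabla f\rangle.
$$

Thus $\tau_{rel}\le2n^2/\mu_{\min}$. The kernel $Q$ is an average of projections, so its spectrum is nonnegative and $\tau\le\lceil\tau_{rel}\log(4/\mu_{\min})\rceil$ (see [12, Chapter 12]). It follows that $(4\tau)^{1/r}\lesssim1$.

By taking $C$ large we may assume that $\epsilon\le1$. Lemma 4.3, with $g=\epsilon'(M-n/2)$ and $\delta=\epsilon n$, shows that the operator $T$ associated with $K$ has norm $\kappa\lesssim\epsilon nr$ on $L^r(\mu)$. If $C$ is large enough, the hypothesis forces $\kappa\le1/2$. Then (2.6) gives

$$
\|\nu/\mu-1\|_\infty\le\mu_{\min}^{-1/r}\,\|\nu/\mu-1\|_r\le2e^{1/4}\kappa.\qquad∎
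$$

**Remark 4.1.** Since $s\le2n$, Theorem 4.1 shows that every monotone Gibbs sampler with polynomial mixing time tolerates errors of size $o(n^{-1}\log^{-2}n)$, whatever the degree of the polynomial. For ferromagnets with bounded degrees, couplings and fields, Theorem 4.2 shows that errors of size $o(n^{-2})$ change each probability by a factor $1+o(1)$, even when mixing is exponentially slow.

## 5 Application to Ising Models

Write $\xi_v=2x_v-1$ and consider

$$
\mu(x)\propto\exp\Big(\sum_{\{u,v\}}J_{uv}\,\xi_u\xi_v+\sum_va_v\xi_v\Big),\qquad J_{uv}\ge0,\quad a_v\in\mathbb R.\tag{5.1}
$$

Let $\sigma_0$ be the standard deviation of $M$ in the model with the same couplings and $a=0$. Correlations are nonnegative, so $\sqrt n/2\le\sigma_0\le n/2$.

Ding, Song and Sun [5] prove that the covariance of $\xi_u$ and $\xi_v$ under (5.1) is at most its value at $a=0$. Each $\mu_\theta$ is of the form (5.1), so

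$$
\frac{d^2}{d\theta^2}\log\mu(e^{\theta Y})=\mathrm{Var}_{\mu_\theta}(M)\le\sigma_0^2.
$$

Hence $\mu(e^{|Y|/\sigma_0})\le2e^{1/2}\le4$, and Jensen's inequality gives $s\le2\sigma_0$.

**Corollary 5.1.** *Consider a sequence of models (5.1) with $n\to\infty$ and $\tau\le n^{O(1)}$, and a sequence $\epsilon=\epsilon_n$.*

1. *If $\epsilon\sigma_0\log^2n\to0$, then $\mathrm{Err}(\epsilon)\to0$.*
2. *If $a=0$ and $\epsilon\sigma_0$ is bounded away from zero, then so is $\mathrm{Err}(\epsilon)$.*

*Proof.* The function $\mathrm{Err}$ is nondecreasing. In the first part we may therefore replace $\epsilon$ by $\max\{\epsilon,n^{-2}\}$. Then $\log(4\tau/\epsilon)=O(\log n)$, and Theorem 4.1 applies. In the second part we may replace $\epsilon$ by $c/\sigma_0$ for a small constant $c>0$. Since $\sigma=\sigma_0$, Inequality (3.1) gives $\mathrm{Err}(\epsilon)\ge c/2-O(c^2)$. ∎

By (2.1), both statements also hold in total variation. In the two examples below the conditional probabilities are bounded away from $0$ and $1$. A small log-odds error is then comparable to the Hellinger error of a single update, so the comparison with (1.2) does not depend on which of these is used.

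### 5.1 Worked Example: The Binary Tree at Every Temperature

Take the binary tree of depth $k$, with a fixed coupling $\beta>0$ on each edge and no field. This is the prior in the worked example of [13], where decay of correlations is checked for $\beta<\frac16\log2$.

Let $\rho=\tanh\beta$, so that $\mu(\xi_u\xi_v)=\rho^{\,\mathrm{dist}(u,v)}$, and put $Z_j=\sum_{i=0}^j(2\rho)^i$. Consider the ordered pairs $(u,v)$ whose last common ancestor is a given vertex at height $j$ above the leaves. Their correlations sum to $Z_j^2-\frac12(Z_j-1)^2$, which lies between $Z_j^2/2$ and $Z_j^2$. Therefore

$$
\sigma^2\approx\sum_{j=0}^k2^{k-j}Z_j^2\approx\begin{cases}n,&2\rho^2<1,\\ n\log n,&2\rho^2=1,\\ n^{2\log_2(2\rho)},&2\rho^2>1.\end{cases}
$$

Berger, Kenyon, Mossel and Peres [2] show that $\tau_{rel}$ is polynomial in $n$ for every fixed $\beta$, with an exponent that tends to infinity with $\beta$. Since $\log(1/\mu_{\min})\lesssim n$, the mixing time is also polynomial. By Corollary 5.1, the largest tolerable error is

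$$
n^{-\max\{1/2,\ \log_2(2\tanh\beta)\}},
$$

up to logarithmic factors. This is larger than $n^{-1}$ at every temperature, while (1.2) demands an arbitrarily large power of $1/n$ as $\beta$ grows.

### 5.2 Worked Example: The Critical Planar Ising Model

Take the $L\times L$ torus with $L$ odd, no field, and nearest-neighbour coupling $\beta_c=\frac12\log(1+\sqrt2)$. Here $n=L^2$. We use three known facts.

1. The mixing time is polynomial in $L$ (Lubetzky and Sly [15]).
2. The correlations satisfy $\mu(\xi_u\xi_v)\approx(1+\mathrm{dist}(u,v))^{-1/4}$. This is a standard consequence of the crossing and one-arm estimates of Duminil-Copin, Hongler and Nolin [7].
3. When each site is updated at rate one, the spectral gap is $O(L^{-2}\log^2L)$ (Masaoka, Soejima and Watanabe [16]).

The second fact gives $\sigma^2\approx L^{15/4}=n^{15/8}$. By the first fact and Corollary 5.1, all errors of size

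$$
\epsilon=o\big(n^{-15/16}\log^{-2}n\big)
$$

are tolerated, and some errors of size $n^{-15/16}$ are not. The third fact gives $\tau_{rel}\gtrsim n^2/\log^2n$, so Condition (1.2) covers at most the range $\epsilon\ll n^{-1}\log n$.

## A Appendix

### A.1 Short Calculation on Log-Odds

We prove (2.4). If the log-odds of $\tilde p$ and $p$ differ by $a$ with $|a|\le\epsilon$, then $\tilde p=pe^a/Z$, where $Z=1-p+pe^a$ lies between $1$ and $e^a$. Thus

$$
\frac{|\tilde p-p|}{p(1-p)}=\frac{|e^a-1|}Z\le\frac{|e^a-1|}{\min\{1,e^a\}}=e^{|a|}-1.
$$

Also, $\tilde p/p=e^a/Z$ and $(1-\tilde p)/(1-p)=1/Z$ are both at most $e^{|a|}$. Averaging over the updated site gives $K\le e^\epsilon Q$ entrywise.

### A.2 Short Calculation for Example 3.1

Assume that $\epsilon s\le1/2$. For $k\in\{2,4\}$ we have $|Y|^k\lesssim s^ke^{|Y|/(2s)}$, so $\mu(|Y|^ke^{\epsilon|Y|})\lesssim s^k$. Put $Z=\mu(e^{\epsilon Y})$. Taylor's theorem and $\mu(Y)=0$ give

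$$
\big\|e^{\epsilon Y/2}-1-\tfrac12\epsilon Y\big\|_2\lesssim(\epsilon s)^2,\qquad0\le Z-1\lesssim(\epsilon s)^2.
$$

Since $\sqrt{\mu_\epsilon/\mu}=Z^{-1/2}e^{\epsilon Y/2}$, we have $\|\sqrt{\mu_\epsilon/\mu}-e^{\epsilon Y/2}\|_2=\sqrt Z-1$. So $\sqrt{\mu_\epsilon/\mu}-1$ is within $O((\epsilon s)^2)$ of $\epsilon Y/2$ in $L^2(\mu)$. The latter has norm $\epsilon\sigma/2$, which proves (3.1).
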